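\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\ar{\leftarrow}
\def\rar{\rightarrow}
\def\lrar{\leftrightarrow}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\Hi{\mathrm{Hi}}
\def\Lo{\mathrm{Lo}}

\title{Auxiliary Functions and Lower Bounds on Theory Lemmas\\
for Answer Set Programming Modulo Linear Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In answer set programming modulo theories (ASPMT), completion turns a
tight program into an SMT instance without grounding its functions. We
ask how far this translation can be improved by introducing auxiliary
functions. The target is linear arithmetic, the cost is measured in
theory lemmas over arbitrary linear atoms, and propositional reasoning
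is free. We consider gear trains with $n$-bit ratio selectors and
unbounded speeds. With two selectors, every modular translation needs
$\Omega(2^{n/2})$ lemmas. With $6k+1$ selectors, for fixed $k$, it needs
$2^{\Omega(n)}$ lemmas even after adding any number of functions, each
defined by propositional case distinctions that depend on at most $k$
selectors. Over the reals, with integer coefficients, unrestricted
definitions always reduce the lemmas to polynomial size. Yet there are
programs with $4m$ rules for which definitions and lemmas together need
$\Omega(m^2)$ symbols, counting each number as one symbol. This matches
plain enumeration.
\end{abstract}

\section{Introduction}

Answer set programming represents a numeric fluent by one ground atom
for each of its values, which is impractical for large value domains.
ASPMT uses an intensional function instead. Bartholomew and
Lee~\cite{BL13} prove that the stable models of a tight program in
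Clark normal form are the models of its completion. They report that
SMT solvers handle the completions of a leaking bucket and of a Gears
World domain at sizes where grounding fails. Later systems and
extensions also rely on completion~\cite{BL14,BL19,DL26}.

Two groups of results bear on the limits of this approach. The first
concerns translations of logic programs into propositional
logic~\cite{Nie99,LR06}. Its obstacles come from positive loops, so it
does not apply to tight programs.

The second shows that a small SMT instance can force a solver to
produce exponentially many theory lemmas~\cite{SSB02,HHK15}. These
bounds concern particular encodings and lemmas over the atoms of the
input. They leave open the remedy that is most natural in ASPMT, which
is to change the translation and define more functions.

This paper proves lower bounds that survive such changes. Throughout,
the target language is quantifier-free linear arithmetic, lemmas may
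contain any linear atoms, and propositional reasoning costs nothing.
The programs describe two trains made of the same gearboxes in opposite
orders, driven at an unbounded speed. A selector chooses one of $D$
ratios for each pair of matching gearboxes. The task is to show that
the two trains have the same output speed.

\begin{itemize}
\item Suppose that the gearboxes are translated separately, and that
any number of functions are then defined by propositional case
distinctions, each function depending on at most $k$ selectors. With
$6k+1$ selectors and fixed $k$, a solver needs $D^{\Omega(1)}$ lemmas,
although $O(\log D)$ rules suffice to describe such trains
(Theorem~\ref{thm:local}).

\item With two selectors, every translation that treats the gearboxes
separately needs $\Omega(\sqrt D)$ lemmas, whatever its size and its
private auxiliary functions (Theorem~\ref{thm:modular}). This bound and
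the previous one hold over both the integers and the reals.

\item Over the reals, suppose that the completion is extended by
arbitrary definitions. For suitable lists of $m$ ratios, definitions
and lemmas still need $\Omega(m^2)$ symbols, where a number counts as
one symbol. The program has $4m$ rules, and the bound is tight
(Theorem~\ref{thm:quadratic}).
\end{itemize}
The exponential bounds need some restriction on the auxiliary
functions. Over the reals, with integer coefficients, unrestricted
definitions always make lemmas of polynomial total size sufficient
(Theorem~\ref{thm:upper}).

Section~\ref{sec:review} reviews completion and defines the cost
measure. Section~\ref{sec:local} treats local translations, and
Section~\ref{sec:free} treats unrestricted definitions.
Section~\ref{sec:comparison} compares the results and methods with
earlier work.

\section{Completion and Theory Lemmas}\label{sec:review}

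\subsection{Review of the Completion Theorem}

We need only the case in which the intensional constants are object
constants. A sentence in \emph{Clark normal form} is then a conjunction
of sentences $\forall v(G_c\rar c=v)$, one for each intensional~$c$.
Draw an edge from $c$ to an intensional $d$ if $d$ occurs in $G_c$
outside the antecedents of all implications, reading $\neg G$ as
$G\rar\bot$. The sentence is \emph{tight} if this graph is acyclic. By
\cite[Theorem~2]{BL13}, an interpretation with at least two elements is
a stable model of a tight sentence iff it satisfies the
\emph{completion}, which is the conjunction of the sentences
$\forall v(c=v\lrar G_c)$. A default rule $\{c=v\}\ar G$ is treated as
$c=v\ar\neg\neg(c=v)\land G$.

\begin{example}\label{ex:1}
A \emph{gearbox} has input speed $u_0$, output speed $u_n$, and
propositional constants $p_1,\dots,p_n$, called levers. Stage $j$
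doubles the speed by default, and also adds the input speed if its
lever is pulled:
\[
\{u_j=v\}\ar v=2u_{j-1},\qquad
u_j=v\ar v=2u_{j-1}+u_0\land p_j .
\]
Here $u_1,\dots,u_n$ are intensional. The program is tight, and its
completion simplifies to the formulas
\begin{equation}\label{eq:stage}
(p_j\rar u_j=2u_{j-1}+u_0)\land(\neg p_j\rar u_j=2u_{j-1}).
\end{equation}
Thus $u_n=au_0$, where the levers select the ratio $a$ from
$\{2^n,\dots,2^{n+1}-1\}$.

For $M\ge2$, the program $G_{M,n}$ has $M$ disjoint sets of levers,
called \emph{selectors}. Selector $i$ operates two gearboxes. One has
input $x_{i-1}$ and output $x_i$, and the other has input $y_i$ and
output $y_{i-1}$. The constant $y_M$ is $x_0$, which is not
intensional. We call the constants $x_i,y_i$ \emph{shafts}. If the
ratios are $a_1,\dots,a_M$, then both $x_M$ and $y_0$ equal
$a_1\cdots a_Mx_0$. So $G_{M,n}$ is a tight program with $4Mn$ rules,
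and none of its stable models satisfies the query
\[
Q:\qquad x_0>0\land\neg(x_M=y_0).
\]
\end{example}

\subsection{Refutations and Definitions}

The background theory is that of the integers, with integer
coefficients, or that of the reals, with real coefficients. We write
$\F$ for $\mathbb{Q}$ in the first case and for $\R$ in the second. A
\emph{form} is a linear combination of object constants over~$\F$. A
\emph{linear atom} is written $\ell\bowtie\kappa$, where $\ell$ is a
form, $\kappa$ is a number, and ${\bowtie}\in\{=,<,\le,>,\ge\}$. From
now on, a \emph{formula} is a Boolean combination of linear atoms and
propositional constants.

A \emph{theory lemma} is a disjunction of linear atoms and negated
linear atoms that is valid in the background theory. A finite set $L$
of theory lemmas over the constants of a formula $F$ \emph{refutes} $F$
if $F\land\bigwedge L$ is unsatisfiable when its atoms are read as
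independent propositional symbols. A solver in the style of
DPLL($T$)~\cite{NOT06} or MCSAT~\cite{MJ13} produces such a set when it
reports unsatisfiability without introducing object constants. The
atoms of $L$ need not occur in~$F$.

A \emph{definition} of a new object constant $u$, or of a new
propositional constant $p$, is a formula
\[
(C\rar u=s)\land(\neg C\rar u=t)
\qquad\text{or}\qquad p\lrar C .
\]
The \emph{condition} $C$ is a formula, $s$ and $t$ are affine terms,
and all three use only constants introduced earlier. The first formula
is equivalent to the completion of the tight rules
$u=v\ar C\land v=s$ and $u=v\ar\neg C\land v=t$. Definitions with more
cases are obtained by nesting.

\section{Local Translations}\label{sec:local}

\subsection{Modular and $k$-Local Translations}

Keep the arrangement of gearboxes from Example~\ref{ex:1}, and let the
ratios range over any set $R$ of $D$ positive integers.

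A \emph{modular translation} is a conjunction of $2M$ formulas, called
\emph{modules}, one for each gearbox. A module may use its two shafts,
the \emph{controls} of its selector, and \emph{private} constants.
Controls are shared only by the two modules of one selector, and
private constants are not shared. Both kinds may be propositional or
object constants. The only requirement is that no intended behavior is
lost:
\begin{quote}
$(*)$ For every selector and every $a\in R$ there is an assignment to
the controls such that, for every positive integer $t$, each of the two
modules has a model that extends this assignment and has input $t$ and
output $at$.
\end{quote}
The completion of $G_{M,n}$ is an example. So is any other linear
encoding of multiplication by a member of $R$, including the one that
grounds the ratio.

Now append a sequence of definitions whose conditions contain no linear
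atoms. The \emph{scope} of a shaft is empty. The controls of selector
$i$ and the private constants of its modules have scope $\{i\}$. The
scope of a defined constant is the union of the scopes of the other
constants in its definition. The result is a \emph{$k$-local
translation} if every scope has at most $k$ elements.

A defined function may combine shafts from both trains, and scopes may
overlap in any way. There is no bound on the number of definitions or
on their nesting depth.

\subsection{A Criterion for Insufficient Sets of Lemmas}

Fix a $k$-local translation $T$. We first describe its models at high
speeds.

\begin{lem}\label{lem:ray}
For every module and every $a\in R$, there are truth values for its
propositional constants and vectors $h(a),e(a)$, indexed by its object
constants, with the following properties.
\begin{itemize}
\item With these truth values, the module is true at $e(a)+t\,h(a)$ for
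all sufficiently large real $t$.
\item The vector $h(a)$ has entries in $\F$. It is $1$ at the input,
$a$ at the output, and $0$ at the controls.
\item The vector $e(a)$ is $0$ at both shafts, and is integral in the
integer case. Together with the truth values, it extends the assignment
in $(*)$.
\end{itemize}
\end{lem}

\begin{proof}
Fix the controls as in $(*)$, add the equation
$\mathit{output}=a\cdot\mathit{input}$, and pass to disjunctive normal
form, splitting disequalities into strict inequalities. For some truth
values, one of the resulting linear systems has solutions with input
$j!$ for infinitely many~$j$. Its recession cone therefore contains a
vector $h$ over $\F$ with input~$1$. Adding a nonnegative multiple of
$h$ to a solution preserves all equations and all weak and strict
inequalities. Take a solution $e'$ with input $j!$, where in the
integer case $j$ is so large that $j!\,h$ is integral. Put
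$e=e'-j!\,h$.
\end{proof}

Fix these data. A \emph{setting} is a tuple
$\omega=(a_1,\dots,a_M)\in R^M$. Write $[t]=\{1,\dots,t\}$ and
$\chi_S(\omega)=\prod_{i\in S}a_i$. A setting determines the truth
values of all propositional constants. It therefore \emph{selects} one
equation in each definition of an object constant.

We define vectors $V(\omega)$ and $e(\omega)$, indexed by all object
constants. On the shafts,
\[
V_{x_t}=\chi_{[t]},\qquad V_{y_t}=\chi_{[M]\setminus[t]} .
\]
On a module of selector $i$ with input $w$, the vector $V$ is
$V_w\,h(a_i)$ and the vector $e$ is $e(a_i)$. If $u=\ell+\kappa$ is a
selected equation, then $V_u=\ell(V)$ and $e_u=\ell(e)+\kappa$. Thus
$T$ is true at $tV+e$ for all large~$t$.

Call a form \emph{basic at $\omega$} if it is the form of an atom of a
module or of a selected equation. The form $g=x_M-y_0$ is not basic,
and $g(V)=0$.

To each theory lemma $\lambda$ we attach a space of forms that does not
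depend on the setting. Write $\neg\lambda$ as a system of equations,
inequalities and disequalities. Delete the disequalities, make the
inequalities weak, and replace all right-hand sides by~$0$. The
solutions over $\F$ make up a cone $C_\lambda$. Let $W_\lambda$ be the
space of forms that vanish on $C_\lambda$. We say that $\lambda$ is
\emph{active} at $\omega$ if all forms in $W_\lambda$ vanish at
$V(\omega)$.

\begin{lem}\label{lem:criterion}
Let $L$ be a finite set of theory lemmas and $\omega$ a setting.
Suppose that each $\lambda\in L$ that is active at $\omega$ is given a
linear map $\tau_\lambda:W_\lambda\to\F$ such that
\begin{itemize}
\item[(a)] $\tau_\lambda$ and $\tau_\mu$ agree on
$W_\lambda\cap W_\mu$, for all active $\lambda,\mu$;
\item[(b)] $\tau_\lambda(\ell)=0$ for every basic $\ell\in W_\lambda$;
\item[(c)] $\tau_\lambda(g)\ne0$ if $g\in W_\lambda$.
\end{itemize}
Then $L$ does not refute $T\land Q$.
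\end{lem}

\begin{proof}
By (a), the maps $\tau_\lambda$ have a common extension $\tau$ to the
union of their domains. Outside this union, let $\tau$ be $1$ at $g$
and $0$ at every other form. The map $\tau$ need not be linear. Give
the propositional constants their values at $\omega$, and declare
$\ell\bowtie\kappa$ true if
\begin{equation}\label{eq:truth}
N^2\ell(V)+N\tau(\ell)+\ell(e)\bowtie\kappa
\quad\text{for all large }N .
\end{equation}
Since $\tau$ vanishes on basic forms, this assignment satisfies $T$. It
satisfies $Q$ because $V_{x_0}=1$ and $\tau(g)\ne0$.

Suppose that it falsifies $\lambda\in L$. Then $V\in C_\lambda$ by
\eqref{eq:truth}, so $\lambda$ is active. Choose a vector $d$ over $\F$
with $\ell(d)=\tau_\lambda(\ell)$ for all $\ell\in W_\lambda$. Each
form of $\lambda$ outside $W_\lambda$ is nonzero at some point of
$C_\lambda$. A suitable positive combination of these points gives
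$z\in C_\lambda$ at which all of these forms are nonzero.

Consider the point $N^2z+Nd+e$ for large $N$, chosen so that the point
is integral in the integer case. A form in $W_\lambda$ takes exactly
the value in \eqref{eq:truth} there, so its constraints in
$\neg\lambda$ hold. Every other constraint in $\neg\lambda$ is a
disequality whose form is nonzero at $z$, or an inequality whose form
has the required sign strictly at~$z$. These constraints hold as well.
So the point falsifies $\lambda$, contrary to the validity
of~$\lambda$.
\end{proof}

\subsection{The Lower Bound for $k$-Local Translations}

The following theorem shows that local auxiliary functions cannot
remove the dependence on the size of the value domain.

\begin{thm}\label{thm:local}
Let $k\ge1$ and $M=6k+1$. Let $T$ be a $k$-local translation, over the
integers or the reals, with $M$ selectors and $D$ ratios. If $L$
refutes $T\land Q$, then
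\[
|L|>\tfrac14\,(D/M)^{1/4^{M+1}} .
\]
\end{thm}

For $G_{M,n}$ this is $2^{\Omega(n)}$ when $k$ is fixed. It is
$2^{\Omega(n^{1/13})}$ whenever $k\le\frac1{13}\log_2n$.

If settings $\omega$ and $s$ differ in every coordinate, they span the
\emph{box} $B(\omega,s)=\prod_i\{\omega_i,s_i\}$. We use a standard
estimate (compare \cite{Erd64,BNS92}).

\begin{lem}\label{lem:box}
If $Z\subseteq R^M$ has density $\delta$, then a fraction at least
$\delta^{2^M}-M/D$ of all pairs $(\omega,s)$ span a box contained
in~$Z$.
\end{lem}

\begin{proof}
Choose $\omega,s$ uniformly and independently. Let $\delta_j$ be the
probability that $Z$ contains all points obtained from $\omega$ by
replacing some subset of its first $j$ coordinates by those of~$s$.
Conditioned on everything except $\omega_{j+1}$ and $s_{j+1}$, the
event for $j+1$ is the intersection of two independent copies of the
event for~$j$. Hence $\delta_{j+1}\ge\delta_j^2$ by Cauchy--Schwarz.
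The probability that $\omega$ and $s$ agree somewhere is at most $M/D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We construct a map $\tau_\lambda$ from any box on which $\lambda$ is
active, and then find a setting at which these maps agree.

\smallskip\noindent\emph{Step 1: expanding on a box.}
The construction of $V$ expresses each $V_u$ as
$\sum_wc_{u,w}(\omega)V_w$, with $w$ ranging over the shafts. A shaft
is expressed by itself, a control by $0$, a private constant by a
multiple of the input of its module, and a defined constant by
substitution into its selected equation. The functions $c_{u,w}$ depend
only on the coordinates in the scope of~$u$. Extend the notation
linearly to forms. Then $\ell(V)=P_\ell+P'_\ell$, where
\[
P_\ell=\sum_{t=0}^{M}c_{\ell,x_t}\,\chi_{[t]},\qquad
P'_\ell=\sum_{t=0}^{M-1}c_{\ell,y_t}\,\chi_{[M]\setminus[t]} .
\]
Each $c_{\ell,w}$ is a sum of functions of at most $k$ coordinates.

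On a box $B(\omega,s)$, every function has a unique multilinear
expansion $\sum_S\gamma_S\chi_S$. We say that $S$ \emph{occurs} if
$\gamma_S\ne0$. Interpolating in the coordinates of a set $I$ alone
gives the following fact.
\begin{quote}
$(\dagger)$ If $f$ depends only on the coordinates in $I$, then every
$S$ that occurs in $f\chi_A$ satisfies $S\setminus I=A\setminus I$. Its
coefficient depends only on the $I$-coordinates of $\omega$ and $s$.
\end{quote}
Expand $P_\ell$ on $B(\omega,s)$, and put
\[
\Lo^s_\ell(\omega)=\sum_{|S|\le2k}\gamma_S\chi_S(\omega),\qquad
\Hi^s_\ell(\omega)=\sum_{|S|\ge M-2k}\gamma_S\chi_S(\omega).
\]
Both are linear in $\ell$. For fixed $s$, fact $(\dagger)$ shows that
$\Lo^s_\ell$ and $\Hi^s_\ell/\chi_{[M]}$ are sums of functions of at
most $3k$ coordinates of $\omega$. The relevant coordinates are
$I\cup S$ in the first case and $I\cup([M]\setminus S)$ in the second.

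Suppose that $\ell(V)$ vanishes on the whole box. Then a set $S$ that
occurs in $P_\ell$ also occurs in $P'_\ell$. By $(\dagger)$, it differs
in at most $k$ elements from some $[t]$, and in at most $k$ elements
from some $[M]\setminus[t']$. If $t\le t'$, these two sets are
disjoint, so $|S|\le2k$. Otherwise they cover $[M]$, so $|S|\ge M-2k$.
Therefore
\begin{equation}\label{eq:split}
P_\ell(\omega)=\Lo^s_\ell(\omega)+\Hi^s_\ell(\omega).
\end{equation}

\smallskip\noindent\emph{Step 2: conditions (b) and (c).}
Let $Z_\lambda$ be the set of settings at which $\lambda$ is active.
Let $Z_{\lambda,s}$ be the set of $\omega$ that span with $s$ a box
contained in $Z_\lambda$. For $\omega\in Z_{\lambda,s}$, we claim that
$\tau_\lambda(\ell)=\Hi^s_\ell(\omega)$ satisfies (b) and (c).

Let $\ell\in W_\lambda$ be such that all $c_{\ell,w}$ depend on one set
$I$ of at most $k$ coordinates. Split the terms of $P_\ell$ into those
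with $|[t]\setminus I|\le2k$ and the rest. By $(\dagger)$, no set
occurs in both parts. Sets that occur in the first part have size at
most $3k<M-2k$. Sets that occur in the second have size greater than
$2k$, and hence at least $M-2k$ by Step~1. So
\begin{equation}\label{eq:high}
\Hi^s_\ell(\omega)=\sum_{t:\ |[t]\setminus I|>2k}
c_{\ell,x_t}(\omega)\,\chi_{[t]}(\omega).
\end{equation}
We apply this in four cases.
\begin{itemize}
\item For the selected equation of $u$, take $I$ to be the scope of
$u$. All $c_{\ell,w}(\omega)$ are $0$, so \eqref{eq:high} is $0$.
\item For an atom of the module from $x_{i-1}$ to $x_i$, take
$I=\{i\}$. The sum includes both of the indices $i-1,i$ or neither. It
is thus either $\ell(V(\omega))$ or $0$, and $\ell(V(\omega))=0$.
\item For an atom of the module from $y_i$ to $y_{i-1}$, take
$I=\{i\}$. Here $c_{\ell,x_t}=0$ for $t\ge1$, so the sum is $0$.
\item For $g$, take $I=\emptyset$. The sum is $\chi_{[M]}(\omega)>0$.
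\end{itemize}

\smallskip\noindent\emph{Step 3: disagreement is rare.}
Call $\omega\in Z_{\lambda,s}\cap Z_{\mu,s'}$ a \emph{conflict} for the
pairs $(\lambda,s)$ and $(\mu,s')$ if
$\Hi^s_\ell(\omega)\ne\Hi^{s'}_\ell(\omega)$ for some
$\ell\in W_\lambda\cap W_\mu$. Let $B$ be any box contained in
$Z_{\lambda,s}\cap Z_{\mu,s'}$, and let $\ell\in W_\lambda\cap W_\mu$.
By \eqref{eq:split},
\[
\Hi^s_\ell-\Hi^{s'}_\ell=\Lo^{s'}_\ell-\Lo^s_\ell\qquad\text{on }B .
\]
Expand both sides on $B$. By Step~1 and $(\dagger)$, only sets of size
at most $3k$ occur on the right, and only sets of size at least
$M-3k=3k+1$ occur on the left. So both sides vanish on $B$. In
particular, the conflicts for two given pairs contain no box. By
Lemma~\ref{lem:box}, their density is at most $(M/D)^{1/r}$, where
$r=2^M$.

\smallskip\noindent\emph{Step 4: choosing the setting.}
By Lemma~\ref{lem:criterion}, $L$ is not empty. Put $\theta=1/(4|L|)$
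and suppose that the theorem fails. Then
$M/D\le\theta^{4r^2}\le\theta^r/2$.

Cover each $Z_\lambda$ greedily by sets $Z_{\lambda,s}$. While the
uncovered part has density at least $\theta$, Lemma~\ref{lem:box},
applied to that part, gives an $s$ for which $Z_{\lambda,s}$ covers new
points of density at least $\theta^r/2$. In total we use at most
$2|L|\theta^{-r}=\theta^{-r-1}/2$ pairs $(\lambda,s)$. The parts left
uncovered have total density less than $|L|\theta=1/4$. The conflicts
between the chosen pairs have total density at most
\[
\tfrac14\,\theta^{-2r-2}\cdot\theta^{4r}\le\tfrac14 .
\]
So some $\omega$ is in no uncovered part and is not a conflict. For
each $\lambda$ active at $\omega$, take a chosen pair with
$\omega\in Z_{\lambda,s}$ and define $\tau_\lambda$ as in Step~2. These
maps satisfy (a), (b) and (c), so $L$ is not a refutation.
\end{proof}

\medskip\noindent{\bf Example~\ref{ex:1} continued}\ \
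With scopes of size $M$, $O(M^3n^2)$ lemmas suffice. To exchange two
consecutive gearboxes with levers $p_i$ and $q_j$, define a grid of
constants $w_{ij}$, $0\le i,j\le n$. Here $w_{00}$ is the common input,
the $w_{i0}$ are the stages of a $p$-gearbox, and each sequence
$w_{i0},\dots,w_{in}$ is a $q$-gearbox. These are definitions of the
form \eqref{eq:stage}. Reading levers as $0$ or $1$, induction on $j$
gives
\[
w_{ij}=2w_{i-1,j}+p_iw_{0j}\qquad(i\ge1).
\]
Each step takes four lemmas, one for each value of $(p_i,q_j)$. So
$w_{nn}$ is the output in both orders. Two gearboxes with the same
levers and equal inputs are shown to have equal outputs by $2n$ lemmas.
Now reverse the train by $\binom M2$ exchanges, defining each
intermediate train. Thus, for every fixed $k$, raising the scope bound
from $k$ to $6k+1$ saves an exponential factor.

\subsection{A Stronger Bound for Modular Translations}

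When auxiliary functions are private to the gearboxes, two selectors
are enough, and the exponent improves to $1/2$.

\begin{thm}\label{thm:modular}
There is an absolute constant $c>0$ with the following property. If $T$
is a modular translation, over the integers or the reals, with two
selectors and any set of $D$ positive integer ratios, then every
refutation of $T\land Q$ has at least $c\sqrt D$ lemmas.
\end{thm}

We use Rudnev's incidence theorem \cite{Rud18}, in the form of
\cite[Theorem~1A]{Rud18b}. Take $D$ points and $D$ planes in $\R^3$,
and a finite set $\Lambda$ of lines such that every other line contains
at most $r$ of the points. Then there are $O(D(\sqrt D+r))$ incident
point--plane pairs for which no line of $\Lambda$ passes through the
point and lies in the plane.

\begin{proof}
Write a setting as $(a,b)$. Group the terms of a form $\ell$ by
modules, counting each shaft with the module whose output it is, and
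$x_0$ with the module from $x_0$ to $x_1$. This gives
\[
\ell(V(a,b))=X_\ell(a)+a\,X'_\ell(b)+Y'_\ell(b)+b\,Y_\ell(a).
\]
The four terms come from the modules with outputs $x_1,x_2,y_1,y_0$,
and each is linear in $\ell$. So $\ell(V(a,b))=0$ iff the point
$\pi_\ell(a)=(a,Y_\ell(a),X_\ell(a))$ lies on the plane
\[
H_\ell(b):\qquad X'_\ell(b)\,\xi_1+b\,\xi_2+\xi_3+Y'_\ell(b)=0 .
\]
These are $D$ distinct points and $D$ distinct planes.

Call a line \emph{rich} if it contains at least $2\sqrt D$ of the
points. There are at most $\sqrt D$ rich lines, because
$j=\lfloor\sqrt D\rfloor+1$ of them would cover at least
$2j\sqrt D-\binom j2>D$ points. For a setting with $\ell(V(a,b))=0$,
count the rich lines through $\pi_\ell(a)$ in $H_\ell(b)$. Call the
setting \emph{poor} for $\ell$ if there is none, and \emph{ambiguous}
if there are at least two. By Rudnev's theorem, $O(D^{3/2})$ settings
are poor. At most $D/2$ are ambiguous, since two distinct lines share
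at most one point and lie in at most one common plane.

Consider the finitely many conditions on $\ell$ that have the form
$\ell(V(a,b))=0$, or that say that three points $\pi_\ell(a)$ are
collinear. They are linear conditions, because the first coordinates of
the points are fixed and distinct. A vector space over $\F$ is not a
finite union of proper subspaces. So every space $W$ of forms has a
\emph{generic} member, which satisfies only those conditions that hold
throughout~$W$.

Let $L$ be a set of fewer than $c\sqrt D$ lemmas. Choose generic
members of all spaces $W_\lambda$ and $W_\lambda\cap W_\mu$. Discard
the settings that are poor for one of the former or ambiguous for one
of the latter. This discards $O(|L|D^{3/2}+|L|^2D)$ settings, so for
small $c$ some setting $(a,b)$ remains.

Let $\lambda$ be active at $(a,b)$. For its generic form, some rich
line passes through the point of $a$ and lies in the plane of $b$. Let
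$A_\lambda\ni a$ be the set of ratios whose points lie on this line. By
genericity, for every $\ell\in W_\lambda$ the points
$\pi_\ell(A_\lambda)$ span a rich line in $H_\ell(b)$. Define
\[
\tau_\lambda(\ell)=\frac{Y_\ell(a')-Y_\ell(a)}{a'-a},
\qquad a'\in A_\lambda\setminus\{a\}.
\]
This is linear in $\ell$ and does not depend on $a'$.

We check the conditions of Lemma~\ref{lem:criterion}. For the generic
member of $W_\lambda\cap W_\mu$, the lines of $A_\lambda$ and $A_\mu$
coincide, since $(a,b)$ is not ambiguous. By genericity they coincide
for every member, which gives (a). For a form of the module from $y_1$
to $y_0$, we have $\ell(V(a',b))=b\,(Y_\ell(a')+\kappa)$, where
$\kappa$ is the coefficient of $y_1$. If $\ell\in W_\lambda$, then
$Y_\ell$ is therefore constant on $A_\lambda$. Forms of the other
modules have $Y_\ell=0$. This gives (b). Finally $Y_g(a')=-a'$, which
gives (c). So $L$ is not a refutation.
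\end{proof}

\medskip\noindent{\bf Example~\ref{ex:1} continued}\ \
For the completion of $G_{2,n}$, where $D=2^n$, a total of $(2n+2)D$
lemmas suffices. For each ratio $a$ of the first selector, one lemma
derives $x_1=ax_0$. Then $2n$ lemmas carry this proportion through the
stages of the two gearboxes of the second selector, ending with
$x_2=ay_1$. One more derives $x_2=y_0$. So, on these programs, changing
to another modular translation saves at most a factor
$O(\sqrt D\log D)$, and the cost stays exponential in $n$.

\section{Unrestricted Definitions}\label{sec:free}

In this section the background theory is that of the reals. Definitions
may have any scope, and their conditions may contain linear atoms.

We use Motzkin's transposition theorem \cite{Sch86}. Take a system of
affine inequalities $f_r\ge0$ or $f_r>0$ that includes $1>0$. It has no
solution iff it has a \emph{certificate}: numbers $\rho_r\ge0$,
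positive for at least one strict inequality, such that
$\sum_r\rho_rf_r$ is identically~$0$.

\subsection{A Quadratic Lower Bound}

Let $G(\alpha,\beta)$ be the program with two selectors that lists its
ratios. For $1\le i\le m$ it has the rules
\[
\begin{array}{ll}
x_1=v\ar p_i\land v=\alpha_ix_0,\qquad&
x_2=v\ar q_i\land v=\beta_ix_1,\\
y_1=v\ar q_i\land v=\beta_ix_0,&
y_0=v\ar p_i\land v=\alpha_iy_1 .
\end{array}
\]
It is tight. Its completion simplifies to the conjunction
$T(\alpha,\beta)$ of $\bigvee_ip_i$, $\bigvee_iq_i$, and the $4m$
implications such as $p_i\rar x_1=\alpha_ix_0$.

The \emph{weight} of a theory lemma is one more than the number of
distinct object constants in it. Enumerating the pairs
$(\alpha_i,\beta_j)$ refutes $T(\alpha,\beta)\land Q$ by $m^2$ lemmas
of weight~$6$. The next theorem shows that, for suitable ratios,
definitions save at most a constant factor.

\begin{thm}\label{thm:quadratic}
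Let $E$ be any sequence of definitions, and let $L$ refute
$T(\alpha,\beta)\land E\land Q$ over the reals.
\begin{itemize}
\item[(a)] If the $2m$ ratios are algebraically independent, then the
total weight of $L$ is at least $m^2/2$.
\item[(b)] There are positive integer ratios with $m^{O(1)}$ digits for
which all such $E$ and $L$ together contain at least $m^2/2$ symbols,
counting each number as one symbol.
\end{itemize}
\end{thm}

\begin{proof}
(a) We build a structure in which the lemmas hold but two ratios fail
to commute. By algebraic independence, the partial derivatives with
respect to $\alpha_i$ and $\beta_j$ extend to derivations $\partial_i$
and $\partial'_j$ of the field $\R$. For a real $m\times m$ matrix
$(\eta_{ij})$, put
\[
\Delta(c,d)=\sum_{i,j}\eta_{ij}\,\partial_i(c)\,\partial'_j(d).
\]
Order the group $\R^2$ lexicographically. Let a number $\kappa$ denote
$(\kappa,0)$, and let a coefficient $c$ act by
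\[
c\circ(u,u')=(cu,\ cu'+\Delta(c,u)).
\]
This operation is additive in both arguments, and $1$ acts as the
identity. A positive $c$ maps positive elements to positive elements.
We have $\kappa\circ(1,0)=(\kappa,0)$, and the product rule gives
\begin{equation}\label{eq:assoc}
c\circ(d\circ(u,u'))=(cd)\circ(u,u')+(0,\ u\,\Delta(c,d)).
\end{equation}
Any assignment of elements of $\R^2$ to the object constants now gives
truth values to all linear atoms.

Let $\lambda\in L$, and write each equation of $\neg\lambda$ as two
inequalities. A convex set covered by finitely many hyperplanes lies in
one of them. So either the inequalities of $\neg\lambda$ have no real
solution, or there is one disequality $f\ne0$ in $\neg\lambda$ such
that they have none with $f>0$ and none with $-f>0$. Fix a certificate
for each of these at most two systems.

Write one of them as $f_r=\sum_sA_{rs}w_s$, where the $w_s$ are $1$ and
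the object constants of $\lambda$. Impose on $\eta$ the homogeneous
linear equations
\begin{equation}\label{eq:eta}
\sum_r\Delta(\rho_r,A_{rs})=0\qquad\text{for every }s .
\end{equation}
Since $\sum_r\rho_rA_{rs}=0$, equations \eqref{eq:assoc} and
\eqref{eq:eta} give $\sum_r\rho_r\circ f_r=0$ under every assignment in
$\R^2$. A solution of the system would make this sum positive. So the
system has no solution in $\R^2$. As the order is total, $\lambda$
holds under every assignment in $\R^2$ once \eqref{eq:eta} is imposed
for its certificates.

If the total weight is less than $m^2/2$, we have imposed fewer than
$m^2$ equations. They have a solution with some $\eta_{ij}\ne0$. Make
$p_i$ and $q_j$ true and the other levers false, and put
\[
\begin{array}{lll}
x_0=(1,0),\quad&x_1=(\alpha_i,0),\quad&
x_2=\beta_j\circ x_1=(\alpha_i\beta_j,0),\\
&y_1=(\beta_j,0),&
y_0=\alpha_i\circ y_1=(\alpha_i\beta_j,\eta_{ij}).
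\end{array}
\]
Evaluate the definitions of $E$ in order. The resulting truth
assignment satisfies $T(\alpha,\beta)$, $E$, $Q$ and $L$, a
contradiction.

(b) The \emph{shape} of a pair $E,L$ records its text, up to renaming,
with numbers replaced by unknowns. It also records which atoms coincide
with each other or with atoms of $T(\alpha,\beta)\land Q$, and which
disequality, if any, is used for the certificates of each lemma.
Refutations with fewer than $m^2/2$ symbols have $2^{m^{O(1)}}$ shapes.

Fix one such shape. The coincidences and the certificate conditions
form a system of $m^{O(1)}$ equations and inequalities of degree at
most two, in $m^{O(1)}$ unknowns including $\alpha,\beta$. Every real
solution gives a refutation of weight less than $m^2/2$. Algebraically
independent tuples are dense in $\R^{2m}$, so by (a) the projection of
the solution set to $(\alpha,\beta)$ has empty interior.

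By quantifier elimination \cite[Chapter~14]{BPR06}, this projection is
defined by sign conditions on $2^{m^{O(1)}}$ nonzero polynomials of
degree $2^{m^{O(1)}}$. Having empty interior, it lies in the zero set
of their product. Multiplying over all shapes gives a nonzero
polynomial of degree $K=2^{m^{O(1)}}$. It is nonzero at some point of
$\{1,\dots,K+1\}^{2m}$, and this point gives the ratios.
\end{proof}

\subsection{A Polynomial Upper Bound}

No superpolynomial version of Theorem~\ref{thm:quadratic} is possible
when input size is measured in bits.

\begin{thm}\label{thm:upper}
Given a formula $F$ over the reals whose numbers are integers written
in binary, one can compute in polynomial time definitions $E$ and
theory lemmas $L$ such that $L$ refutes $F\land E$ whenever $F$ is
unsatisfiable.
\end{thm}

\begin{proof}
Write the linear atoms of $F$ as $f_i\bowtie0$, where the $f_i$ are
combinations of $w_0=1$ and the object constants $w_1,\dots,w_d$. Let
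$f_0=1$. Add lemmas that force $f_0>0$, force exactly one of $f_i<0$,
$f_i=0$, $f_i>0$, and give the atoms of $F$ the corresponding values.
If $F$ is unsatisfiable, no real point realizes the signs in a
propositional model of $F$ and these lemmas. We add definitions and
lemmas that exclude all unrealizable sign patterns.

Linear programming is in polynomial time \cite{Sch86}. So we can
construct a circuit of polynomial size that maps each unrealizable sign
pattern to the binary digits of an integer certificate. Equivalently,
there is a list of terms $g_s=\sum_jB_{sj}w_j$, each of the form
$\pm2^tf_i$, and the circuit outputs bits $r_s$ with
\begin{equation}\label{eq:bits}
\sum_sB_{sj}r_s=0\qquad(0\le j\le d).
\end{equation}
Under the sign pattern, each $g_s$ with $r_s=1$ is nonnegative, and at
least one is positive. For each $j$, append two networks of full adders
that sum the positive terms of \eqref{eq:bits} and the absolute values
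of its negative terms, discarding no carries.

Define every wire $r$ as a propositional constant. For each $j$, define
an object constant $\langle r,j\rangle$ to be $w_j$ if $r$ is true and
$0$ otherwise. Put
\[
G_s=\sum_jB_{sj}\langle r_s,j\rangle,\qquad
H_j=\sum_sB_{sj}\langle r_s,j\rangle .
\]
From the defining equations and the signs, a bounded number of lemmas
for each $s$ force $G_s\ge0$ for all $s$ and $G_s>0$ for some~$s$.

Consider an adder with inputs $a,b,c$, sum bit $o$ and carry $o'$.
Eight lemmas, one for each input pattern, force
\[
\langle a,j\rangle+\langle b,j\rangle+\langle c,j\rangle
=\langle o,j\rangle+2\langle o',j\rangle .
\]
A wire $r$ that is constantly false gives $\langle r,j\rangle=0$. By
\eqref{eq:bits}, corresponding outputs $r,r'$ of the two networks for
$j$ have equal values, so two lemmas force
$\langle r,j\rangle=\langle r',j\rangle$. The equation $H_j=0$ is a
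linear combination of these equations, with weights given by bit
positions, so one more lemma forces it.

Finally, $\sum_sG_s=\sum_jH_j$ identically. So for each $s$ a lemma
states that $G_s>0$ is incompatible with all the atoms $G_{s'}\ge0$ and
$H_j=0$. These lemmas exclude the sign pattern.
\end{proof}

The theorem bounds only the arithmetic work. The propositional problem
that remains may be hard.

\section{Comparison with Other Lower Bounds}\label{sec:comparison}

\subsection{Lower Bounds for SMT and SAT Solvers}

The closest published work known to us is that of Hadarean, Horn and
King~\cite{HHK15}. They generalize the argument for the diamond
formulas of \cite{SSB02} and prove factorial bounds for two encodings
of a concurrency problem. Their lemmas use only atoms of the input.
Robere, Kolokolova and Ganesh~\cite{RKG18} introduce the proof system
$\mathrm{Res}^*(T)$, which allows new literals. Our refutations allow
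new linear atoms as well, and the lower bounds also range over the
encoding or over new numeric constants. New numeric constants are a
substantial addition, as Theorem~\ref{thm:upper} shows.

For bit-level multipliers, Beame and Liew~\cite{BeL19} give polynomial
resolution proofs of commutativity, and Liew~\cite{Liew26} proves an
exponential resolution lower bound for associativity. Those results
measure propositional reasoning, which is free here.

\subsection{Origins of the Methods}

Allowing extension variables for all local functions is an idea from
propositional proof complexity~\cite{ABRW04}. The box estimate, and the
exponential loss in $k$ that it causes, are familiar from extremal
hypergraph theory and multiparty communication~\cite{Erd64,BNS92}. The
operation $\circ$ in Theorem~\ref{thm:quadratic} comes from a
first-order deformation in the sense of Gerstenhaber~\cite{Ger64}.
Hrube\v{s}~\cite{Hru11} proves a related quadratic bound on the number
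of commutativity axioms needed to derive polynomial identities.

\section{Conclusion}

Completion avoids enumerating value domains during translation. For
gear trains with unbounded speeds and a fixed number of selectors, a
power of the number of ratios returns as the number of theory lemmas.
Neither a different modular translation into linear arithmetic nor
sufficiently local auxiliary functions can prevent this. Over the
reals, unrestricted definitions make the lemmas polynomial, but cannot
always make them smaller than quadratic in the number of rules.

Two gaps remain. For the best modular translation of $G_{2,n}$, the
exponent of $D$ is only shown to lie between $1/2$ and $1$. Also,
Theorem~\ref{thm:quadratic} is quadratic in the number of rules and
gives no superlinear bound in the bit length of the program.

\end{document}
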